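\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\DK}{\mathtt{D}^2_K}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\SK}{\textsc{ShiftSketch}}
\newcommand{\SKHD}{\textsc{ShiftSketchHD}}
\newcommand{\GS}{\textsc{GaussianSketch}}
\newcommand{\GSHD}{\textsc{GaussianSketchHD}}
\newcommand{\RTS}{\textsc{RecursiveTensorSketch}}

\title{Random Shifts for Almost Relative Error Kernel Distance:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phillips and Tai showed that the Gaussian kernel distance between two point
sets can be sketched obliviously with relative error $\eps$ and additive error
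$\alpha$, in time per point that is polylogarithmic in $1/\alpha$. We give a
short proof of both versions of their theorem that assumes no earlier sketching
result. Our sketch repeatedly adds up randomly signed cyclic shifts of one
vector. Shifts are isometries, so only cross terms cause error, and their
variance follows from the orthogonality of random signs. The same calculation
covers the original sketches. In high dimensions the new sketch is also faster,
by a factor equal to the number of Taylor terms.
\end{abstract}

\section{Introduction}

Kernel methods compare data through a similarity function, here the Gaussian
$K(x,y)=\exp(-\norm{x-y}^2)$ on $\R^d$. Evaluating it on all pairs is too slow
for large inputs, so one maps each point to a short vector and works with
Euclidean inner products. Random Fourier features~\cite{RR} do this with a
guarantee on the additive error. Their cost is polynomial in the inverse of
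that error, which is a problem when the quantity to be measured is small.

\paragraph{Sketching the kernel distance.}
For finite nonempty sets $P,Q\subset\R^d$, put
$\beta_x=\mathbf 1_P(x)/|P|-\mathbf 1_Q(x)/|Q|$, so that
$\sum_x|\beta_x|\le2$. The squared kernel distance is
\[
\DK(P,Q)=\sum_{x,y\in P\cup Q}\beta_x\beta_yK(x,y).
\]
A random map $G$ on points, drawn without seeing the data, extends to sets by
$F(X)=\frac1{|X|}\sum_{x\in X}G(x)$. The goal is that, for each fixed $P$ and
$Q$, with probability at least $9/10$,
\begin{equation}\label{eq:goal}
\bigl|\,\norm{F(P)-F(Q)}^2-\DK(P,Q)\bigr|\le\eps\,\DK(P,Q)+\alpha .
\end{equation}
Throughout, $0<\eps\le1$ and $0<\alpha\le2$. Outside this range even the zero
map satisfies~\eqref{eq:goal}.

Phillips and Tai~\cite{PT} achieve~\eqref{eq:goal} with two sketches. Their
\GS{} handles points with $\norm{x}_\infty\le L$ in time
$O(\frac{d^2}{\eps^2}\log\frac d\eps+ds)$ each. Their \GSHD{} handles points
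with $\norm{x}\le R$ in time $O(\frac{s^3}{\eps^2}\log\frac s\eps+s^2d)$ each.
Here $s=\Theta(\ell/\log(\ell/b))$ counts Taylor terms, where respectively
\begin{equation}\label{eq:PT}
(\ell,b)=\Bigl(\log\frac{4d\,e^{2dL^2}}{\alpha},\ 2eL^2\Bigr)
\qquad\text{and}\qquad
(\ell,b)=\Bigl(\log\frac{4e^{2R^2}}{\alpha},\ 2eR^2\Bigr).
\end{equation}

\paragraph{Our Results.}
We prove both results from first principles (Theorems~\ref{thm:low}
and~\ref{thm:high}). The proof consists of one variance calculation
(Lemma~\ref{lem:step}), its iteration (Lemma~\ref{lem:rules}), and the
remainder of the scalar exponential series (Lemma~\ref{lem:taylor}). The only
algorithmic tool is the fast Fourier transform. Section~\ref{sec:ext} shows
that the same lemmas apply to the exact sketches of~\cite{PT}, so the original
statements are recovered as well.

\paragraph{Implications.}
The two-sample test and the nearest neighbor structure of~\cite{PT} can be run
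with the new sketches. In the high-dimensional case the time per point falls
by a factor of $s$, to $O(\frac{s^2}{\eps^2}\log\frac s\eps+sd)$.

\subsection{Comparison to Earlier Proofs}

\paragraph{Sketches of tensor products.}
The argument of~\cite{PT} imports its concentration bounds from the \RTS{} of
Ahle et al.~\cite{AKK}. That sketch is a binary tree with
CountSketches~\cite{CCF} at the leaves and degree-two
TensorSketches~\cite{Pagh,PP} at the inner nodes. Its analysis starts from the
variance bounds for these two components, the second due to Avron, Nguyen and
Woodruff~\cite{ANW}, and carries moments through the tree by decoupling. Khan,
Pratap and Sharma~\cite{KPS} have since given a variance analysis of the same
tree.

The closest construction to ours is that of Whitaker et al.~\cite{WCS}. They
arrange TensorSketches in a chain and iterate the degree-two variance bound by
conditioning. To speed up a computation, they also write a TensorSketch as a
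CountSketch followed by signed shifts.

Our simplification is to stop hashing the running vector and only flip its
signs. Every summand then keeps its norm exactly, and the classical sign
calculation of Alon, Matias and Szegedy~\cite{AMS} gives the variance. The
CountSketch and TensorSketch bounds are no longer ingredients. Up to constants,
they become corollaries.

Several ideas are borrowed. Compressing two factors at a time, and following
moments through direct sums and products, come from~\cite{AKK}, and
Lemma~\ref{lem:rules} is the elementary second-moment form of their rules. Fast
convolution in this setting is due to Pagh~\cite{Pagh}. Sharing work among
tensor powers of different degrees appears, for the tree, in Woodruff and
Zandieh~\cite{WZ}.

\paragraph{Truncating the kernel.}
We keep the feature vectors and the weights $\beta_x$ of~\cite{PT}. That paper
develops two infinite feature expansions and estimates a tail quadratic form
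for each. A pointwise bound on the kernel is enough for both cases, and we
reprove the one of Cotter, Keshet and Srebro~\cite[Eq.~(11)]{CKS}. All vectors
below are finite-dimensional.

\section{The ShiftSketch and its Properties}

Logarithms are natural, and inside $O(\cdot)$ they are taken to be at least
$1$. Running times count arithmetic operations and evaluations of $\exp$, with
the random choices and the constants $\sqrt{2^j/j!}$ prepared in advance.

\paragraph{One step.}
Index the coordinates of $\R^m$ by $\Z_m$, and let $S$ be the cyclic shift, so
that $(S^tu)(r)=u(r-t)$. Draw signs $\sigma_r$ for $r\in\Z_m$, and signs
$\tau_a$ and shifts $h_a\in\Z_m$ for $1\le a\le n$, all uniform and independent.
Let $\Delta=\operatorname{diag}(\sigma)$. A \emph{step} is the linear map
$W:\R^m\otimes\R^n\to\R^m$ given by
\[
W\Bigl(\sum_{a=1}^n v_a\otimes e_a\Bigr)=\sum_{a=1}^n\tau_aS^{h_a}\Delta v_a .
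\]
On a product vector, a step is a single cyclic convolution:
\begin{equation}\label{eq:conv}
W(u\otimes y)=(\Delta u)*(Cy),\qquad\text{where }Cy=\sum_a\tau_ay_ae_{h_a}.
\end{equation}
The fast Fourier transform evaluates this in time $O(m\log m+n)$.

\paragraph{Many steps.}
Let $W_1,W_2,\dots$ be independent steps. Define linear maps
$T_k:(\R^n)^{\otimes k}\to\R^m$ by $T_0(1)=e_0$ and
$T_k=W_k(T_{k-1}\otimes I)$. The loop
\begin{equation}\label{eq:loop}
u_0=e_0,\qquad u_j=W_j(u_{j-1}\otimes y_j)\quad(j=1,\dots,k)
\end{equation}
produces all the vectors $u_j=T_j(y_1\otimes\dots\otimes y_j)$ in total time
$O(km\log m+kn)$.

\paragraph{The two sketches.}
Fix an integer $s\ge1$. For a vector $x$ of any dimension, let
\[
\psi(x)=e^{-\norm x^2}\bigoplus_{j=0}^{s-1}\sqrt{\frac{2^j}{j!}}\;x^{\otimes j},
\]
where $\oplus$ is concatenation. If $x$ is a scalar, then $\psi(x)$ lies in
$\R^s$ and takes $O(s)$ time to compute. For $x\in\R^d$, put
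$\Psi(x)=\psi(x_1)\otimes\dots\otimes\psi(x_d)$. We define
\begin{align*}
\SK:&\quad G(x)=T_d\,\Psi(x)\in\R^m &&\text{(with $n=s$)},\\
\SKHD:&\quad G(x)=(T_0\oplus\dots\oplus T_{s-1})\,\psi(x)\in\R^{sm}
&&\text{(with $n=d$)}.
\end{align*}
Each needs one run of~\eqref{eq:loop}. The first takes $y_j=\psi(x_j)$ and
returns $u_d$. The second takes $y_j=x$ and returns the vectors
$e^{-\norm x^2}\sqrt{2^j/j!}\;u_j$ for $0\le j<s$.

\subsection{Concentration Bounds}

Call a random linear map $A$ a \emph{$c$-sketch} if every fixed vector $v$
satisfies
\[
\E\norm{Av}^2=\norm v^2\qquad\text{and}\qquad\E\norm{Av}^4\le e^c\norm v^4 .
\]
If $c\le\eps^2/20$, then $e^c-1\le\eps^2/10$, and Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr\Bigl[\,\bigl|\norm{Av}^2-\norm v^2\bigr|\le\eps\norm v^2\Bigr]\ge\frac9{10}.
\end{equation}

\begin{lemma}\label{lem:step}
A step is a $(6/m)$-sketch.
\end{lemma}

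\begin{proof}
Let $v=\sum_av_a\otimes e_a$. Each $S^{h_a}\Delta$ is an isometry, so
\[
\norm{Wv}^2=\norm v^2+2\sum_{a<b}\tau_a\tau_bX_{ab},
\qquad X_{ab}=\inner{\Delta v_a}{S^{h_b-h_a}\Delta v_b}.
\]
The products $\tau_a\tau_b$ have mean zero, are orthonormal, and are
independent of all the $X_{ab}$. Hence $\norm{Wv}^2$ has mean $\norm v^2$ and
variance $4\sum_{a<b}\E X_{ab}^2$.

Fix $a<b$ and condition on $t=h_b-h_a$, which is uniform in $\Z_m$. Then
\[
X_{ab}=\sum_r\sigma_r\sigma_{r-t}\,v_a(r)\,v_b(r-t).
\]
For $t=0$ this equals $\inner{v_a}{v_b}$. For $t\ne0$, each unordered pair
$\{r,r-t\}$ occurs at most twice, and distinct pairs give orthonormal products
of signs. So in that case the mean square is at most
$2\sum_rv_a(r)^2v_b(r-t)^2$. Averaging over $t$,
\[
\E X_{ab}^2\le\frac1m\Bigl(\inner{v_a}{v_b}^2+2\sum_{r\ne r'}v_a(r)^2v_b(r')^2\Bigr)
\le\frac3m\norm{v_a}^2\norm{v_b}^2 .
\]
Since $\sum_{a<b}\norm{v_a}^2\norm{v_b}^2\le\frac12\norm v^4$, we get
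$\E\norm{Wv}^4\le(1+6/m)\norm v^4\le e^{6/m}\norm v^4$.
\end{proof}

\begin{lemma}\label{lem:rules}
\leavevmode
\begin{enumerate}
\item[(a)] A direct sum of $c$-sketches, independent or not, is a $c$-sketch.
In particular, tensoring a $c$-sketch with identity maps gives a $c$-sketch.
\item[(b)] If $A$ is a $c$-sketch and $B$ is an independent $c'$-sketch, then
$BA$ is a $(c+c')$-sketch.
\item[(c)] $T_k$ is a $(6k/m)$-sketch.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) the means add, and Cauchy--Schwarz gives
\[
\E\Bigl(\sum_i\norm{A_iv_i}^2\Bigr)^2
\le\sum_{i,j}\sqrt{\E\norm{A_iv_i}^4\;\E\norm{A_jv_j}^4}
\le e^c\Bigl(\sum_i\norm{v_i}^2\Bigr)^2 .
\]
Up to the order of coordinates, $I\otimes A\otimes I$ is a direct sum of copies
of $A$. For (b), condition on $A$ to get $\E\norm{BAv}^2=\E\norm{Av}^2$ and
$\E\norm{BAv}^4\le e^{c'}\E\norm{Av}^4$. Since $T_0$ is an isometry, (c)
follows by induction from (a), (b) and Lemma~\ref{lem:step}.
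\end{proof}

\subsection{Truncation Bounds}

\begin{lemma}\label{lem:taylor}
For $x,y\in\R^d$,
\begin{align*}
|K(x,y)-\inner{\psi(x)}{\psi(y)}|&\le(2eR^2/s)^s
&&\text{if }\norm x,\norm y\le R,\\
|K(x,y)-\inner{\Psi(x)}{\Psi(y)}|&\le d\,(2eL^2/s)^s
&&\text{if }\norm x_\infty,\norm y_\infty\le L.
\end{align*}
\end{lemma}

\begin{proof}
The number $\inner{\psi(x)}{\psi(y)}$ is the sum of the terms with $j<s$ in
\[
K(x,y)=e^{-t}\sum_{j\ge0}\frac{(2\inner xy)^j}{j!},
\qquad t=\norm x^2+\norm y^2 .
\]
As $|2\inner xy|\le t$, this partial sum lies in $[-1,1]$, and its error is at
most $e^{-t}\sum_{j\ge s}t^j/j!\le t^s/s!\le(et/s)^s$. This proves the first
bound.

For the second, compare $K(x,y)=\prod_iK(x_i,y_i)$ with
$\prod_i\inner{\psi(x_i)}{\psi(y_i)}$. All factors lie in $[-1,1]$. By the
first bound in dimension one, exchanging them one at a time changes the product
by at most $(2eL^2/s)^s$ per exchange.
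\end{proof}

To choose $s$, note that for $\ell>b>0$,
\begin{equation}\label{eq:s}
s\ge\frac{4\ell}{\log(\ell/b)}\qquad\Longrightarrow\qquad(b/s)^s\le e^{-2\ell}.
\end{equation}
Indeed, with $\gamma=\ell/b$ we have $s/b\ge4\gamma/\log\gamma\ge\sqrt\gamma$,
so $(b/s)^s\le\gamma^{-s/2}\le e^{-2\ell}$.

\section{Application to the Kernel Distance}

\begin{theorem}\label{thm:low}
Let $L>0$ and $b=2eL^2$, and take any $\ell>b$ with $\ell\ge\log(4d/\alpha)$.
Let $G$ be the \SK{} with $s=\lceil4\ell/\log(\ell/b)\rceil$ and
$m=\lceil120d/\eps^2\rceil$. For each $P,Q\subset[-L,L]^d$,
inequality~\eqref{eq:goal} holds with probability at least $9/10$. Evaluating
$G(x)\in\R^m$ takes time $O(\frac{d^2}{\eps^2}\log\frac d\eps+ds)$.
\end{theorem}

\begin{proof}
Let $v=\sum_x\beta_x\Psi(x)$, so that $F(P)-F(Q)=T_dv$. Since
$\sum_{x,y}|\beta_x\beta_y|\le4$, Lemma~\ref{lem:taylor} and~\eqref{eq:s} give
\[
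\bigl|\norm v^2-\DK(P,Q)\bigr|\le4d\,(b/s)^s\le4d\Bigl(\frac\alpha{4d}\Bigr)^2
\le\frac\alpha2 .
\]
By Lemma~\ref{lem:rules}(c), $T_d$ is an $(\eps^2/20)$-sketch. So
by~\eqref{eq:cheb}, with probability at least $9/10$,
\[
\bigl|\norm{T_dv}^2-\norm v^2\bigr|\le\eps\norm v^2\le\eps\,\DK(P,Q)+\frac\alpha2 .
\]
Adding the two bounds proves~\eqref{eq:goal}. The loop~\eqref{eq:loop} takes
time $O(dm\log m+ds)$.
\end{proof}

\paragraph{The high-dimensional case.}
The blocks of the \SKHD{} share their randomness, which
Lemma~\ref{lem:rules}(a) allows.

\begin{theorem}\label{thm:high}
Let $R>0$ and $b=2eR^2$, and take any $\ell>b$ with $\ell\ge\log(4/\alpha)$.
Let $G$ be the \SKHD{} with $s=\lceil4\ell/\log(\ell/b)\rceil$ and
$m=\lceil120s/\eps^2\rceil$. For each $P,Q\subset\{x\in\R^d:\norm x\le R\}$,
inequality~\eqref{eq:goal} holds with probability at least $9/10$. The vector
$G(x)$ has $O(s^2/\eps^2)$ coordinates, and evaluating it takes time
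$O(\frac{s^2}{\eps^2}\log\frac s\eps+sd)$.
\end{theorem}

\begin{proof}
Let $v=\sum_x\beta_x\psi(x)$ and $A=T_0\oplus\dots\oplus T_{s-1}$, so that
$F(P)-F(Q)=Av$. Lemma~\ref{lem:taylor} and~\eqref{eq:s} give
$|\norm v^2-\DK(P,Q)|\le4(\alpha/4)^2\le\alpha/2$. By
Lemma~\ref{lem:rules}(a) and~(c), $A$ is an $(\eps^2/20)$-sketch, and
\eqref{eq:goal} follows from~\eqref{eq:cheb} as before. The
loop~\eqref{eq:loop} takes time $O(sm\log m+sd)$.
\end{proof}

The choices~\eqref{eq:PT} are admissible whenever $\ell>b$, which is exactly
when the formula for $s$ in~\cite{PT} has a positive denominator. They give the
values of $s$ stated there. The choices $\ell=\log(4d/\alpha)+eb$ and
$\ell=\log(4/\alpha)+eb$ are always admissible, and give
$s=O(L^2+\log\frac d\alpha)$ and $s=O(R^2+\log\frac1\alpha)$ respectively.

\section{Extension to the Original Sketches}\label{sec:ext}

The error, dimension and time bounds are now proved. We finish by deducing them
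for the particular maps used in~\cite{PT}.

A \emph{CountSketch} is the map $C$ in~\eqref{eq:conv}. A degree-two
\emph{TensorSketch} is the linear map with $u\otimes y\mapsto(C'u)*(Cy)$, for
independent CountSketches $C'$ and $C$. The \RTS{}~\cite{AKK} of order $k\ge1$
and width $m$ first appends fixed unit vectors as factors, until the number of
factors is a power of two $q<2k$. It applies a CountSketch to each factor and
merges the results along a binary tree with $q-1$ TensorSketches. All these maps
are independent and have $m$ output coordinates. On a product of $k$ vectors in
$\R^n$, this takes time $O(km\log m+kn)$.

\begin{lemma}\label{lem:tree}
The \RTS{} of order $k$ and width $m$ is a $(36k/m)$-sketch.
\end{lemma}

\begin{proof}
By~\eqref{eq:conv}, $Cy=\pm W(e_0\otimes y)$, so a CountSketch is a
$(6/m)$-sketch. Also $W(C'u\otimes y)=(\Delta C'u)*(Cy)$, and $\Delta C'$ is
distributed as $C'$. So a TensorSketch is distributed as $W(C'\otimes I)$,
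which is a $(12/m)$-sketch by Lemma~\ref{lem:rules}.

These two bounds remain true if, as is customary, the signs are only $4$-wise
independent and the values $h_a$ only pairwise independent. To see this, expand
the second or fourth power of the norm. A term survives the average over signs
only if the arguments of each sign function pair up. It then involves each
function $h$ at no more than two arguments, so its expectation is the same as
under full independence.

Finally, the padding is an isometry. Apply the nodes of the tree one at a time,
each tensored with the identity on the other factors. Lemma~\ref{lem:rules}
gives a $c$-sketch with $c=(6q+12(q-1))/m\le36k/m$.
\end{proof}

The \GS{} applies a \RTS{} of order $d$ to $\Psi(x)$. The \GSHD{} applies a
separate one of order $j$ to the degree-$j$ block of $\psi(x)$ for
$1\le j<s$, and preserves the norm of the scalar block $j=0$.

\begin{theorem}[Phillips and Tai~\cite{PT}]
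Theorem~\ref{thm:low} holds for the \GS{} of width $\lceil720d/\eps^2\rceil$.
Theorem~\ref{thm:high} holds for the \GSHD{} with width
$\lceil720j/\eps^2\rceil$ in degree $j$, with running time
$O(\frac{s^3}{\eps^2}\log\frac s\eps+s^2d)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:tree} and~\ref{lem:rules}(a), the linear map applied to
$\Psi(x)$ or $\psi(x)$ is an $(\eps^2/20)$-sketch. The two proofs
of~\eqref{eq:goal} used nothing else about it. The running times are
$O(\frac{d^2}{\eps^2}\log\frac d\eps+ds)$ and
$O\bigl(\sum_{j=1}^{s}(\frac{j^2}{\eps^2}\log\frac j\eps+jd)\bigr)$, as claimed.
\end{proof}

\end{document}
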